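# A Corrected Uniqueness Theorem for Infinite Horizon Problems on Stratifiable Sets, with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermosilla and Zidani stated that the value function of a discounted control problem on a stratified set is the only lower semicontinuous solution, with prescribed growth, of a system of Hamilton–Jacobi–Bellman (HJB) inequalities. A one-dimensional example shows that the uniqueness assertion is false as stated. We give a short proof of a corrected version. It requires the solution to be finite on the viable set and to have no downward jump when a trajectory arrives at a stratum. The value function has both properties. We assume convex velocity–cost sets, a large discount factor, Lipschitz tangential dynamics and a local reachability condition. The last condition follows from the controllability alternative in the original hypotheses. The other alternative is shown to be insufficient in general.

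**Keywords.** State constraints, infinite horizon, stratified sets, HJB equations, inf-convolution.

## 1 Introduction.

Let $\mathcal K\subseteq\mathbb R^N$ be closed and let $\mathcal A$ be a nonempty compact set of control values in a Euclidean space. An *arc* is a pair $(y,u)$ on an interval, with $y$ absolutely continuous and $u$ measurable, such that
$$\dot y=f(y,u),\quad u\in\mathcal A\quad\text{a.e.},\qquad y(t)\in\mathcal K\quad\text{for all }t. \tag{1}$$
A *trajectory* is an arc on $[0,\infty)$. For $\lambda>0$, set
$$J_t(y,u)=\int_0^te^{-\lambda s}\ell(y,u)\,ds,\qquad v(x)=\inf\{J_\infty(y,u): (y,u)\text{ a trajectory},\ y(0)=x\}. \tag{2}$$

Classical characterizations of $v$ by an HJB equation use an inward or outward pointing condition [13, 9]. Hermosilla and Zidani [12] proposed instead to divide $\mathcal K$ into manifolds and to impose a tangential inequality on each. Their approach was continued in [11, 10]. It is related to work on discontinuous dynamics by Bressan and Hong [7], Barnard and Wolenski [5], and Barles and Chasseigne [3].

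The main theorem of [12], Theorem 2.1, cannot be proved as printed. Example 2.1 below satisfies all its hypotheses and has two bounded solutions. The tangential inequalities do not prevent a solution from jumping down when a trajectory reaches a smaller stratum. Barles and Chasseigne [4] reported a related omission for discontinuous subsolutions in their own setting.

We prove the existence assertion under the printed hypotheses, and the uniqueness assertion after correction. Each added restriction is justified by a counterexample.

Both comparison inequalities come from one device, the quadratic inf-convolution. It replaces the weak and strong invariance theorems, the approximation of horizontal normals and the reparametrization of chattering arcs used in [12]. The device itself is classical. Its use for semicontinuous solutions, with a weight depending on time, comes from the theory of Barron and Jensen [6] and Barles [2]. The polygons of Section 5.1 follow the aiming method of Krasovskii and Subbotin, in the form used in [8]. Induction over strata appears in [7, 3, 12], and the removal of finitely many excursions is taken from [12]. The simplification consists in differentiating the inf-convolution along the chattering trajectory itself.

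Section 2 states the result, and Section 3 shows that $v$ is a solution. Section 4 contains the basic estimate, and Section 5 completes the proof. Section 6, on which that proof does not depend, examines the hypotheses.

## 2 Setting of the problem and main result.

### 2.1 Notation.

The open ball of centre $x$ and radius $r$ is $\mathbb B(x,r)$. We write $\mathcal T_{\mathcal M}(x)$ for a tangent space and $\mathcal T^B_S(x)$ for a Bouligand tangent cone. The set where a lower semicontinuous (l.s.c.) function $\varphi$ is finite is $\operatorname{dom}\varphi$. For $x\in\operatorname{dom}\varphi$, the relation $\zeta\in\partial_P\varphi(x)$ means that for some $\sigma>0$,
$$\varphi(z)\ge\varphi(x)+\langle\zeta,z-x\rangle-\sigma|z-x|^2\quad\text{for all $z$ near }x.$$
Elsewhere $\partial_P\varphi$ is empty. We put $\inf\emptyset=+\infty$ and $\max\emptyset=-\infty$.

### 2.2 Stratified systems and hypotheses.

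We assume throughout that $\lambda>\lambda_\ell c_f$ and that the following hold.

- **$(H_f)$** $f$ is continuous, and $|f(x,u)|\le c_f(1+|x|)$ on $\mathcal K\times\mathcal A$, where $c_f>0$.
- **$(H_\ell)$** $\ell$ is continuous, and $0\le\ell(x,u)\le c_\ell(1+|x|^{\lambda_\ell})$ on $\mathcal K\times\mathcal A$, where $\lambda_\ell\ge1$.
- **$(H_0)$** For $x\in\mathcal K$, the set $G(x)=\{(f(x,u),r):u\in\mathcal A,\ \ell(x,u)\le r\le c_\ell(1+|x|^{\lambda_\ell})\}$ is convex.
- **$(H_1)$** $\mathcal K$ is a locally finite disjoint union of embedded manifolds $\mathcal M_i$, the *strata*. If $\mathcal M_j$ meets $\overline{\mathcal M}_i$, then $\mathcal M_j\subseteq\overline{\mathcal M}_i$.

These are assumed in [12], together with local Lipschitz continuity of $f$ and $\ell$ in $x$. All our examples have that property too. For $x\in\mathcal M_i$, define
$$\mathcal A_i(x)=\{u\in\mathcal A:f(x,u)\in\mathcal T_{\mathcal M_i}(x)\},\qquad G_i(x)=G(x)\cap(\mathcal T_{\mathcal M_i}(x)\times\mathbb R).$$
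The remaining hypotheses of [12] are as follows.

- **$(H_2)$** Each $\mathcal A_i$ is locally Lipschitz on $\mathcal M_i$ for the Hausdorff distance.
- **$(H_3)$** Each stratum $\mathcal M_j$ satisfies one of two conditions.
  - (i) Whenever $x\in\mathcal M_j\subseteq\overline{\mathcal M}_i$, the continuous extension of $\mathcal A_i$ satisfies $\mathcal A_i(x)=\{u:f(x,u)\in\mathcal T^B_{\overline{\mathcal M}_i}(x)\}$.
  - (ii) There is $r_j>0$ with $\mathcal T_{\mathcal M_j}(x)\cap\mathbb B(0,r_j)\subseteq f(x,\mathcal A_j(x))$ for all $x\in\mathcal M_j$.

For uniqueness we use the following versions.

- **$(H_2')$** Each point of $\mathcal M_i$ has a neighbourhood $U$ in $\mathcal M_i$, a constant $L$ and a nondecreasing modulus $\omega$ with this property. For $z,z'\in U$ and $u\in\mathcal A_i(z)$, some $u'\in\mathcal A_i(z')$ satisfies
$$|f(z',u')-f(z,u)|\le L|z'-z|,\qquad \ell(z',u')\le\ell(z,u)+\omega(|z'-z|).$$
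- **$(H_3')$** For each $x\in\mathcal M_i$ there are $\varepsilon>0$ and $\Delta\ge1$ with this property. If an arc of duration $\delta\le\varepsilon$ leads from $z$ to $z'$, both in $\mathcal M_i\cap\mathbb B(x,\varepsilon)$, then so does an arc contained in $\mathcal M_i$ with duration in $[0,\Delta\delta]$.

**Remark 2.1.** Hypothesis $(H_2')$ follows from $(H_2)$ if $f$ is locally Lipschitz in $(x,u)$. It also follows from local Lipschitz continuity of the $G_i$, which is the property that the proof in [12] actually uses.

Hypothesis $(H_3')$ is a local form of the reachability property in [10, Proposition 1.4(ii)]. To our recollection, that property originates in the journal version of [12]. It follows from $(H_3)$(ii). For convex strata with tangential dynamics Lipschitz up to the boundary, it follows from $(H_3)$ as a whole. See Proposition 6.1.

### 2.3 Main result.

Put
$$H(x,\zeta)=\max_{u\in\mathcal A}\{-\langle\zeta,f(x,u)\rangle-\ell(x,u)\},$$
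and define $H_i$ in the same way with $\mathcal A_i(x)$ in place of $\mathcal A$.

Let $\mathcal F$ be the class of l.s.c. functions $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ that equal $+\infty$ off $\mathcal K$ and satisfy $|\varphi(x)|\le c_\varphi(1+|x|)^{\lambda_\ell}$ on $\operatorname{dom}\varphi$. Let $\varphi_i$ equal $\varphi$ on $\overline{\mathcal M}_i$ and $+\infty$ elsewhere. The HJB system is
$$\lambda\varphi(x)+H(x,\zeta)\ge0\qquad\forall x\in\mathcal K,\ \forall\zeta\in\partial_P\varphi(x), \tag{3}$$
$$\lambda\varphi(x)+H_i(x,\zeta)\le0\qquad\forall i,\ \forall x\in\mathcal M_i,\ \forall\zeta\in\partial_P\varphi_i(x). \tag{4}$$
Theorem 2.1 of [12] asserts that under $(H_2)$ and $(H_3)$, the only solution in $\mathcal F$ is $v$.

**Example 2.1 (failure of uniqueness).** Take $\mathcal K=\mathbb R$ with strata $(-\infty,0)$, $\{0\}$ and $(0,\infty)$. Let $\mathcal A=[-1,1]$, $f(x,u)=u$, $\lambda=2$ and
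$$\ell(x)=2p(x)^2+2p(x),\qquad p(x)=\min\{1,\max\{1-x,0\}\}.$$
All the hypotheses above hold, with $c_f=\lambda_\ell=1$ and with alternative (ii) on every stratum. Define
$$\varphi(x)=2\quad(x<0),\qquad\varphi(x)=p(x)^2\quad(x\ge0).$$
This function is bounded and l.s.c. On each open half-line it is $C^1$ and satisfies $2\varphi+|\varphi'|-\ell=0$, which gives (3) and (4) there.

At the origin, $\varphi(0)=1$ and $\partial_P\varphi(0)=(-\infty,-2]$. Thus (3) reads $2+|\zeta|-4\ge0$ and (4) reads $2-4\le0$. Both are true.

However, $v(x)<2=\varphi(x)$ for $x<0$. Indeed, $\ell\le4$, and the control $u\equiv1$ makes the running cost vanish after a finite time.

To exclude this jump, say that an arc $y$ *arrives* at a stratum $\mathcal M$ at time $b$ if $y(b)\in\mathcal M$ and $y(t)\notin\mathcal M$ on some interval $(a,b)$ of its domain. We impose two conditions on $\varphi$.

- **(D)** $\varphi$ is finite at every point from which a trajectory starts.
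- **(E)** If a trajectory $y$ arrives at a stratum at time $b$, then $\liminf_{t\uparrow b}\varphi(y(t))\le\varphi(y(b))$.

**Theorem 2.1.** *Assume $(H_f)$, $(H_\ell)$, $(H_0)$, $(H_1)$ and $\lambda>\lambda_\ell c_f$.*

*(a) Under either $(H_2)$ or $(H_2')$, the function $v$ belongs to $\mathcal F$ and satisfies (3), (4), (D) and (E).*

*(b) Every $\varphi\in\mathcal F$ satisfying (3) obeys $\varphi\ge v$.*

*(c) Under $(H_2')$ and $(H_3')$, every $\varphi\in\mathcal F$ satisfying (4), (D) and (E) obeys $\varphi\le v$.*

*In particular, under $(H_2')$ and $(H_3')$, a solution $\varphi\in\mathcal F$ of (3)–(4) equals $v$ if and only if it satisfies (D) and (E).*

**Comments.** By the last sentence, (D) and (E) discard only solutions different from $v$. Both hold whenever the restriction of $\varphi$ to the viable set is finite and continuous. Condition (E) plays the role of the boundary limit condition in [9]. Its validity for value functions is also noted in [10, Proposition 2.5]. It says nothing at a time when visits to the current stratum accumulate from the left, so chattering must still be handled in the proof.

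Example 2.1 also locates a gap in [12]. Inequality (27) of that paper is used over $\overline{\mathcal M}_i$, whereas (4) supplies it only over $\mathcal M_i$. Imposing (4) on the closures is not a remedy. In the example, $v=p^2$ on $[0,\infty)$, so $v$ itself would violate that inequality at $0$.

## 3 Properties of the value function.

### 3.1 Optimal controls and lower semicontinuity.

We use Filippov's selection lemma [1] in the following form. Suppose $y$ is absolutely continuous with values in $\mathcal K$, $r$ is measurable, and $(\dot y,r)\in G(y)$ a.e. Then some measurable $u$ makes $(y,u)$ an arc with $\ell(y,u)\le r$ a.e.

**Lemma 3.1.** *Let $y_n:[0,T]\to\mathbb R^N$ be uniformly bounded and absolutely continuous, and let $r_n$ be measurable. Suppose $(\dot y_n,r_n)\in G(z_n)$ a.e., where $z_n(t)\in\mathcal K$ and $z_n-y_n\to0$ uniformly. Then there is an arc $(y,u)$ such that a subsequence of $y_n$ converges uniformly to $y$ and*
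$$J_T(y,u)\le\liminf_n\int_0^Te^{-\lambda t}r_n\,dt.$$

*Proof.* The pairs $(\dot y_n,r_n)$ are uniformly bounded. Pass to a subsequence that realizes the lower limit, with $y_n\to y$ uniformly and $(\dot y_n,r_n)\rightharpoonup(\dot y,r)$ in $L^2$. Then $y$ takes values in $\mathcal K$.

Let $\epsilon>0$. By continuity of $G$, for large $n$ the pair $(\dot y_n,r_n)$ lies a.e. within distance $\epsilon$ of $G(y)$. This constraint is closed and convex in $L^2$, so it passes to the weak limit. Hence $(\dot y,r)\in G(y)$ a.e., and Filippov's lemma applies. ∎

Gronwall's inequality gives $1+|y(t)|\le(1+|y(0)|)e^{c_ft}$ along arcs. Since $\lambda>\lambda_\ell c_f$, every trajectory from $x$ has cost at most $C(1+|x|)^{\lambda_\ell}$. Thus $v$ has the required growth, and $\operatorname{dom}v$ is the viable set, that is, the set of initial points of trajectories. In particular, an arc that ends in $\operatorname{dom}v$ lies in $\operatorname{dom}v$. The same bound shows that for $\varphi\in\mathcal F$ and any trajectory,
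$$e^{-\lambda t}\varphi(y(t))\to0\quad\text{as $t\to\infty$ through times with }y(t)\in\operatorname{dom}\varphi. \tag{5}$$

Now let $x_n\to x$, and take trajectories from $x_n$ whose costs tend to a finite number $c$. Apply Lemma 3.1 on successive unit intervals and extract a diagonal subsequence. Since $\ell\ge0$, this gives a trajectory from $x$ of cost at most $c$. Therefore $v\in\mathcal F$, and the infimum in (2) is attained when it is finite.

### 3.2 Dynamic programming and its consequences.

Concatenation and restriction of trajectories give, for every arc on $[0,t]$,
$$v(y(0))\le J_t(y,u)+e^{-\lambda t}v(y(t)), \tag{6}$$
with equality along optimal trajectories.

**Proposition 3.1.** *Under $(H_2)$ or $(H_2')$, the function $v$ satisfies (3), (4), (D) and (E).*

*Proof.* Condition (D) was shown above. Condition (E) follows by applying (6) to $y|_{[t,b]}$ and letting $t\uparrow b$.

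Let $\zeta\in\partial_Pv(x)$, and let $(y,u)$ be optimal from $x$. Inserting the proximal inequality in the equality (6) gives
$$\lambda t\,v(x)\ge\int_0^t\big[\langle\zeta,f(x,u(s))\rangle+\ell(x,u(s))\big]ds+o(t)\ge-tH(x,\zeta)+o(t).$$
This proves (3).

Next let $x\in\mathcal M_i$, $\zeta\in\partial_Pv_i(x)$ and $u_0\in\mathcal A_i(x)$. Under either hypothesis, $G_i$ is continuous near $x$, with nonempty compact convex values. Hence the point $(p(z),q(z))$ of $G_i(z)$ nearest to $(f(x,u_0),\ell(x,u_0))$ depends continuously on $z$.

Peano's theorem, applied in a chart, gives $y:[-\epsilon,0]\to\mathcal M_i$ with $\dot y=p(y)$ and $y(0)=x$. By Filippov's lemma it is an arc with running cost at most $q(y)$. The proximal inequality and (6) yield
$$v(x)-t\langle\zeta,f(x,u_0)\rangle+o(t)\le v(y(-t))\le t\,\ell(x,u_0)+e^{-\lambda t}v(x)+o(t).$$
Subtract $v(x)$, divide by $t$ and let $t\downarrow0$ to obtain (4). ∎

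## 4 Inf-convolution and smooth manifolds.

### 4.1 Background.

Say that a stratum $\mathcal M'$ is *above* $\mathcal M$ if $\mathcal M'\ne\mathcal M$ and $\mathcal M\subseteq\overline{\mathcal M'}$. An embedded manifold is open and dense in its closure, so two strata with the same closure meet and hence coincide. Thus "above" is a strict partial order.

By $(H_1)$, only finitely many strata are above $\mathcal M$. Moreover, a small ball about any point of $\mathcal M$ meets only $\mathcal M$ and strata above it.

For $\varphi\in\mathcal F$, a compact set $S$ meeting $\operatorname{dom}\varphi$, and $\kappa>0$, put
$$\Phi(\xi,\kappa)=\min_{z\in S}\{\varphi(z)+\kappa|\xi-z|^2\}. \tag{7}$$
This function is finite, locally Lipschitz in $(\xi,\kappa)$ and nondecreasing in $\kappa$. If $z$ is a minimizer and $\zeta=2\kappa(\xi-z)$, expanding the square gives
$$\varphi(z')\ge\varphi(z)+\langle\zeta,z'-z\rangle-\kappa|z'-z|^2\qquad\forall z'\in S. \tag{8}$$

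### 4.2 A differential inequality on a stratum.

Assume $(H_2')$, and let $\varphi\in\mathcal F$ satisfy (4) and (D). Fix $x\in\mathcal M_i\cap\operatorname{dom}v$. Choose $\rho>0$ so small that the ball $B=\overline{\mathbb B}(x,2\rho)$ has three properties:

- $S:=\mathcal M_i\cap B$ equals $\overline{\mathcal M}_i\cap B$;
- $(H_2')$ holds on $S$;
- $B$ meets only $\mathcal M_i$ and strata above it.

Define $\Phi$ by (7) with this $S$. Let $m$ bound $|\varphi|$ on $B\cap\operatorname{dom}\varphi$ and $\ell$ on $(B\cap\mathcal K)\times\mathcal A$. For $\xi\in S\cap\operatorname{dom}v$, every minimizer $z$ satisfies
$$-m\le\varphi(z)\le\Phi(\xi,\kappa)\le\varphi(\xi)\le m,\qquad\kappa|\xi-z|^2\le2m. \tag{9}$$
By lower semicontinuity, $\Phi(\xi,\kappa)\to\varphi(\xi)$ as $\kappa\to\infty$ for such $\xi$.

Put $\Lambda=2L+\lambda$ and $\omega_k=\omega(\sqrt{2m/k})$. We always take $k$ so large that $2m/k<\rho^2$ and $\omega_k\le1$.

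**Lemma 4.1.** *Let $(y,u)$ be an arc in $\mathbb B(x,\rho)\cap\operatorname{dom}v$, defined on a compact interval. Let $\kappa(\cdot)\ge k$ be $C^1$ with $\dot\kappa\ge\Lambda\kappa$. Then $w(t)=\Phi(y(t),\kappa(t))$ is Lipschitz, and*
$$\dot w\ge\lambda w-\ell(y,u)-\omega_k\qquad\text{a.e. on }\{t:y(t)\in\mathcal M_i\}.$$

*Proof.* The function $w$ is a composition of Lipschitz maps. Almost every $t$ in the indicated set is a non-isolated point of it at which $w$ and $y$ are differentiable and $\dot y=f(y,u)$. At such a time $\dot y(t)$ is tangent to $\mathcal M_i$, so $u(t)\in\mathcal A_i(y(t))$.

Let $z$ be a minimizer for $w(t)$, and set $\zeta=2\kappa(t)(y(t)-z)$. By (9), $z$ is interior to $B$. Hence $\zeta\in\partial_P\varphi_i(z)$ by (8). Choose $u'\in\mathcal A_i(z)$ corresponding to $u(t)$ as in $(H_2')$.

The function $s\mapsto\varphi(z)+\kappa(s)|y(s)-z|^2$ touches $w$ from above at $t$, so the two derivatives agree there. At time $t$, therefore,
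$$\begin{aligned}
\dot w&=\dot\kappa|y-z|^2+\langle\zeta,f(y,u)\rangle\\
&\ge(\Lambda-2L)\kappa|y-z|^2+\langle\zeta,f(z,u')\rangle\\
&\ge\lambda\kappa|y-z|^2+\lambda\varphi(z)-\ell(z,u')\\
&\ge\lambda w-\ell(y,u)-\omega_k.
\end{aligned}$$
The third line uses (4), and the last uses $(H_2')$ and (9). ∎

## 5 Proof of the main result.

Section 3 proves Theorem 2.1(a). The next two propositions prove (b) and (c).

### 5.1 Weakly decreasing principle.

**Proposition 5.1.** *If $\varphi\in\mathcal F$ satisfies (3), then $\varphi\ge v$.*

*Proof.* Put $T=1/(3c_f)$. It suffices to find, from each $x\in\operatorname{dom}\varphi$, an arc with
$$e^{-\lambda T}\varphi(y(T))+J_T(y,u)\le\varphi(x). \tag{10}$$
Indeed, concatenating such arcs and using (5) gives a trajectory of cost at most $\varphi(x)$.

Let $R=1+|x|$ and $S=\overline{\mathbb B}(x,2R)$. Then $|f|\le F:=R/T$ on $(S\cap\mathcal K)\times\mathcal A$. For large $n$, put $h=T/n$, $\kappa=h^{-1/2}$ and $\theta=(1+\lambda h)^{-1}$. Write $\Phi(\xi)$ for the function (7).

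Start from $x_0=x$. Given $x_j$, choose a minimizer $z_j$ for $\Phi(x_j)$ and put $\zeta_j=2\kappa(x_j-z_j)$. If $z_j$ is interior to $S$, then (8) and (3) give $u_j\in\mathcal A$ with
$$\langle\zeta_j,f(z_j,u_j)\rangle+\ell(z_j,u_j)\le\lambda\varphi(z_j)\le\lambda\Phi(x_j).$$
Set $x_{j+1}=x_j+hf(z_j,u_j)$. Using $z_j$ as a competitor for $\Phi(x_{j+1})$, we obtain
$$\Phi(x_{j+1})\le(1+\lambda h)\Phi(x_j)-h\,\ell(z_j,u_j)+F^2h^{3/2}.$$
Hence, for every $j\le n$ reached by the construction, $|x_j-x|\le R$ and
$$\theta^j\Phi(x_j)+h\sum_{l<j}\theta^{l+1}\ell(z_l,u_l)\le\varphi(x)+F^2T\sqrt h. \tag{11}$$

Since $\theta^j\ge e^{-\lambda T}$, this bounds $\Phi(x_j)$ from above, uniformly in $j$ and $n$. As $\varphi$ is bounded below on $S$, we get $|x_j-z_j|=O(h^{1/4})$ uniformly. For large $n$, each $z_j$ is therefore interior to $S$, and the construction reaches $j=n$.

Apply Lemma 3.1 to the polygons through the $x_j$, with running cost $\ell(z_j,u_j)$ on $[jh,(j+1)h)$. The weights in (11) converge uniformly to $e^{-\lambda t}$. Also $\varphi(z_n)\le\Phi(x_n)$, and $z_n\to y(T)$ along the subsequence. Thus (11) with $j=n$ and lower semicontinuity give (10). ∎

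### 5.2 Strongly increasing principle.

**Proposition 5.2.** *Assume $(H_2')$ and $(H_3')$, and let $\varphi\in\mathcal F$ satisfy (4), (D) and (E). Along every trajectory, the function*
$$g(t)=e^{-\lambda t}\varphi(y(t))+J_t(y,u)$$
*is nondecreasing. Consequently $\varphi\le v$.*

*Proof.* By (D), $g$ is finite. It suffices to show that $g$ is nondecreasing near each $t_0\ge0$. Let $x=y(t_0)\in\mathcal M_i$. We use induction on the number of strata above $\mathcal M_i$. We may thus assume the assertion at all times when $y$ is in a stratum above $\mathcal M_i$.

Take $\rho,m,\Lambda,\Phi$ from Section 4.2 and $\varepsilon,\Delta$ from $(H_3')$. Let $I$ be a compact interval that is a neighbourhood of $t_0$ in $[0,\infty)$. Choose it so short that $|I|\le\varepsilon$, that $y(I)\subseteq\mathbb B(x,\varepsilon)$, and that all arcs of duration at most $\Delta|I|$ starting on $y(I)$ stay in $\mathbb B(x,\rho)$. The set
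$$Z=\{t\in I:y(t)\in\mathcal M_i\}$$
is closed. Call a component $(a,b)$ of $I\setminus Z$ with $a,b\in Z$ an *excursion*.

**Step 1.** *The function $g$ is nondecreasing on the closure of each component of $I\setminus Z$.*

On the component itself this is the induction hypothesis. Monotonicity extends to a left endpoint in $Z$ by lower semicontinuity. It extends to a right endpoint in $Z$ by (E).

**Step 2.** *There is a constant $C$ such that*
$$g(s)-g(t)\le C\operatorname{meas}([s,t]\setminus Z)\qquad\text{for all }s\le t\text{ in }Z. \tag{12}$$

For $t\in I$, put
$$\kappa(t)=ke^{\Delta\Lambda t},\qquad w(t)=\Phi(y(t),\kappa(t)),\qquad g_k(t)=e^{-\lambda t}w(t)+J_t(y,u).$$
By Lemma 4.1, $g_k$ is Lipschitz and $\dot g_k\ge-\omega_k$ a.e. on $Z$.

Let $(a,b)$ be an excursion. By $(H_3')$, an arc in $\mathcal M_i$ leads from $y(a)$ to $y(b)$ in time $\delta\le\Delta(b-a)$. It lies in $\operatorname{dom}v$ because it ends there. Apply Lemma 4.1 to this arc with the weight $r\mapsto\kappa(a)e^{\Lambda r}$, $0\le r\le\delta$. By (9), the derivative in that lemma is at least $-c$, where $c=\lambda m+m+1$. Since $\Phi$ is nondecreasing in $\kappa$,
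$$w(b)\ge\Phi\big(y(b),\kappa(a)e^{\Lambda\delta}\big)\ge w(a)-c\Delta(b-a).$$
As $|w(a)|\le m$ and $\ell\ge0$, it follows that $g_k(b)-g_k(a)\ge-C(b-a)$. Here $C=c\Delta+\lambda m$ does not depend on $k$.

Integrate $\dot g_k$ over $[s,t]\cap Z$ and over the excursions in $[s,t]$. This gives
$$g_k(s)-g_k(t)\le\omega_k(t-s)+C\operatorname{meas}([s,t]\setminus Z).$$
Since $g_k\to g$ on $Z$, letting $k\to\infty$ proves (12).

**Step 3.** Let $s<t$ lie in $Z$. Remove finitely many excursions $(a_l,b_l)$ from $[s,t]$. Apply Step 1 to them and (12) to the remaining closed intervals. Adding the inequalities, we get
$$g(s)-g(t)\le C\Big(\operatorname{meas}([s,t]\setminus Z)-\sum_l(b_l-a_l)\Big).$$
The right side can be made arbitrarily small. So $g$ is nondecreasing on $Z$, and by Step 1 on all of $I$. This completes the induction.

Finally, (5) gives $\varphi(y(0))=g(0)\le\lim_{t\to\infty}g(t)=J_\infty(y,u)$ for every trajectory. Hence $\varphi\le v$. ∎

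This completes the proof of Theorem 2.1.

## 6 The role of the hypotheses.

### 6.1 Sufficient conditions for reachability.

**Proposition 6.1.** *(a) Condition $(H_3')$ holds on any stratum that satisfies $(H_3)$(ii), or is a point, or at which no arc arrives.*

*(b) Suppose that the strata are relatively open convex sets. Suppose also that each map $z\mapsto f(z,\mathcal A_i(z))$ is locally Lipschitz on $\overline{\mathcal M}_i$, as is taken for granted in [12]. Then $(H_3)$ implies $(H_3')$.*

In particular, (a) applies to the vertices and edges of a network, and (b) to the polyhedral stratifications of [12, Remark 2.3].

*Proof.* (a) A short arc of duration $\delta$ near $x$ has endpoints at distance $O(\delta)$. If both lie in $\mathcal M_j$, a chart joins them by a curve in $\mathcal M_j$ of length $O(\delta)$. Under (ii), this curve run at speed $r_j/2$ is an arc, by Filippov's lemma. For a point, use duration zero. In the third case, a short arc near $x$ with endpoints in the stratum cannot leave it, since an excursion ends with an arrival.

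(b) By (a), it suffices to show that no arc arrives at a stratum $\mathcal M_j$ satisfying (i). We use induction on the number of strata above $\mathcal M_j$.

Let $\mathcal M_i$ be above $\mathcal M_j$, and let $x\in\mathcal M_j$. Then $x$ is in the relative boundary of $\mathcal M_i$. By (i), $f(x,\mathcal A_i(x))$ lies in a half-space of the direction space of $\mathcal M_i$. By continuity, $\mathcal M_i$ cannot satisfy (ii). So every stratum above $\mathcal M_j$ satisfies (i), and by induction no arc arrives at it.

Suppose that $y$ arrives at $\mathcal M_j$ at time $b$. Among the strata visited in a short interval $(a,b)$, choose a maximal one, $\mathcal M_i$. The times spent in it form an open set, so a first exit before $b$ would be an arrival at a stratum above $\mathcal M_j$. Hence $y(t)\in\mathcal M_i$ for all $t<b$ close to $b$.

Let $d(t)>0$ be the distance from $y(t)$ to $\overline{\mathcal M}_i\setminus\mathcal M_i$, attained at $z$. For $t$ near $b$, the stratum containing $z$ satisfies (i). A supporting hyperplane of $\overline{\mathcal M}_i$ at $z$, taken in the affine hull, also supports the relative ball of centre $y(t)$ and radius $d(t)$. It is therefore orthogonal to $y(t)-z$. So (i) gives $\langle y(t)-z,f(z,u')\rangle\ge0$ for all $u'\in\mathcal A_i(z)$. Differentiating as in Lemma 4.1, we find
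$$(d^2)'=2\langle y-z,\dot y\rangle\ge-2Ld^2\quad\text{a.e.}$$
Thus $d$ cannot reach zero at time $b$, a contradiction. ∎

### 6.2 Further counterexamples.

Example 2.1 shows that (E) cannot be dropped. Neither can (D): for $\mathcal K=\mathbb R$ with one stratum and $f=\ell=0$, the function equal to $0$ at the origin and $+\infty$ elsewhere satisfies (3), (4) and (E), while $v\equiv0$.

**Example 6.1 ($(H_2)$ cannot replace $(H_2')$).** Let $\mathcal K=\mathbb R\times\{0\}$ be a single stratum, so that (E), $(H_3)$(i) and $(H_3')$ hold trivially. Take $\lambda=2$ and $\ell=\ell(x_1)$ from Example 2.1, and put
$$\mathcal A=[-1,1]\times[0,1],\qquad f(x,u)=\big(u_1\sqrt{u_2},\ u_2-q(x_1)\big),\qquad q(x_1)=\min\{|x_1|,1\}.$$
The set $f(x,\mathcal A)$ is a translate of the convex set $\{(a,b):a^2\le b\le1\}$, and $c_f=\sqrt2$ works. The tangent controls are $[-1,1]\times\{q(x_1)\}$, so $(H_2)$ holds. Arcs are the solutions of $|\dot x_1|\le\sqrt{q(x_1)}$. They can cross the origin in finite time, so $v<2$ on $\mathcal K$.

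On $\mathcal K$, let $\varphi=2$ for $x_1<0$ and $\varphi=v$ for $x_1\ge0$. Then $\varphi\in\mathcal F$ satisfies (D). Inequalities (3) and (4) hold for $x_1<0$ by inspection, and for $x_1>0$ by Proposition 3.1.

At the origin, (4) reads $2v(0)\le4$. Replacing $x_1$ by $|x_1|$ does not increase the cost, so some optimal trajectory from the origin stays where $\varphi=v$. The proof of Proposition 3.1 then gives (3) there. Yet $\varphi\ne v$.

**Example 6.2 ($(H_3)$ cannot replace $(H_3')$).** Write $x=(\tau,s,a_1,b_1,a_2,b_2)\in\mathbb R^6$. Let
$$V_1=\{a_2=b_2=0\},\qquad V_2=\{a_1=b_1=0\},\qquad \mathcal M=V_1\cap V_2.$$
Stratify $\mathcal K=V_1\cup V_2$ by $\mathcal M$, $V_1\setminus\mathcal M$ and $V_2\setminus\mathcal M$.

Let $\mathcal C\subset[0,1]$ be the Cantor set and $\mu$ the Cantor measure. Colour the gaps of $\mathcal C$ with $1$ and $2$ according to the parity of their generation. Let $d_k$ equal $\operatorname{dist}(\cdot,\mathcal C)$ on the gaps of colour $k$ and zero elsewhere. Put
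$$\sigma(\tau)=\int_0^\tau(d_1+d_2),\qquad\gamma(\tau)=(\tau,\sigma(\tau),d_1(\tau),0,d_2(\tau),0).$$
Take $\mathcal A=[-1,1]^2$, $\ell=\min\{1,|x-\gamma(\tau)|\}$, $\lambda$ large, and the dynamics
$$\dot\tau=1,\qquad\dot s=|a_1|+|a_2|,\qquad\dot a_k=u_k,\qquad\dot b_k=\min\{|a_k|,|x-\gamma(\tau)|\}.$$
The data are Lipschitz and affine in $u$. The tangent control sets are the constants $\{0\}$, $\{u_2=0\}$ and $\{u_1=0\}$. Hence the standing hypotheses, $(H_2)$, $(H_2')$ and $(H_3)$(i) all hold. We parametrize arcs by $\tau$. Since $\gamma$ is a trajectory, $v(\gamma(0))=0$.

Arcs have the following rigidity property.

**(R)** *On an arc with both endpoints in $\mathcal M$, the set $\{y=\gamma\}$ is an interval containing all times at which $y\notin\mathcal M$.*

Indeed, the nondecreasing functions $b_k$ must vanish identically. So at each time either $y\in\mathcal M$ or $y=\gamma$. Consequently $s-\sigma$ is nonincreasing. Between two times at which $y=\gamma$, we thus have $s=\sigma$ and $|a_1|+|a_2|=d_1+d_2$, which forces $y=\gamma$.

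For a trajectory starting at $\tau=\tau_0$, define
$$P(y)=\int_{\{\tau\ge\tau_0:\ y(\tau)=\gamma(\tau)\}}e^{-\lambda(\tau-\tau_0)}\,d\mu(\tau).$$
Let $\varphi(x)$ be the infimum of $J_\infty+P$ over trajectories from $x$. It is bounded on $\mathcal K$, since $u\equiv0$ is always admissible.

By (R), an arc equals $\gamma$ on the convex hull of $\Sigma=\{\tau\in\mathcal C:y(\tau)=\gamma(\tau)\}$. If $\Sigma$ has three points, this hull contains gaps of both colours. Hence an arc contained in one stratum incurs no penalty.

Moreover, $P$ is l.s.c. under locally uniform convergence $y_n\to y$. For all but countably many $\tau\in\Sigma$, the hull contains times $t_1<t_2<\tau<t_3<t_4$ in gaps of colours $1,2,2,1$. For large $n$, the arc $y_n$ lies in the same strata as $y$ at these four times. It therefore meets $\mathcal M$ in $(t_1,t_2)$ and in $(t_3,t_4)$, and (R) gives $y_n(\tau)=\gamma(\tau)$. Since $\mu$ has no atoms, Fatou's lemma applies.

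As in Section 3, it follows that $\varphi\in\mathcal F$, that its infimum is attained, and that (6) holds for $\varphi$ with the penalty of the arc added. The proof of Proposition 3.1 now gives:

- (3), because the penalty is nonnegative;
- (4), because the penalty vanishes on arcs in a stratum;
- the inequality in (E), even at all positive times, because the penalty tends to zero with the duration of the arc.

Finally, the only trajectory from $\gamma(0)$ with $J_\infty=0$ is $\gamma$, and $P(\gamma)>0$. Since the infimum is attained, $\varphi(\gamma(0))>0=v(\gamma(0))$.
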